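\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\debt}{\operatorname{debt}}
\newcommand{\Cut}{\operatorname{Cut}}

\title{Limited Stochasticity without Separation: Model-Free, Minimax-Optimal Best Policy Identification in Online CMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study best policy identification (BPI) in episodic constrained Markov decision processes (CMDPs) with $S$ states, $A$ actions, horizon $H$ and $N$ constraints. Zhou, Wei and Ying gave a model-free algorithm with $\sqrt K$ regret that outputs a feasible, near-optimal Markov policy with at most $N$ stochastic decisions. Their theorem requires a well-separated instance and a sufficiently large number of episodes $K$. We remove the separation assumption and make the requirement on $K$ polynomial. On every CMDP with Slater constant $\zeta=H/\kappa$, our model-free algorithm outputs a feasible Markov policy with optimality gap $\tO(\kappa\sqrt{H^3SA/K})$, up to factors polynomial in $N$. During learning it has regret $\tO(\kappa\sqrt{H^3SAK})$ and zero constraint violation. For fixed $N$, both rates are minimax optimal. The policy has at most $N$ stochastic decisions, and no more than the number of nearly active constraints. If the separation exceeds a threshold of order $K^{-1/2}$, the gap improves automatically to the optimal dimension-free rate $\tO(\kappa H/\sqrt K)$. The main tool is a random restriction lemma: freezing a random block of a policy's decisions at sampled actions usually leaves its value vector nearly attainable.
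\end{abstract}

\section{Introduction}
In a CMDP, an agent maximizes its expected reward while keeping $N$ expected utilities above given thresholds \cite{Alt}. Optimal policies may have to randomize, but only a little: one of them is stochastic in at most $N$ of its $HS$ decisions \cite{Koo,Ros}. Such a policy is easy to store, inspect and deploy. Learning algorithms usually return a mixture of many policies, or one policy that may randomize everywhere.

Zhou, Wei and Ying \cite{ZWY} call this property \emph{limited stochasticity} and show that a model-free learner can attain it. Their algorithm, PRI, assumes that the instance is \emph{well separated}: any restriction of the action sets that excludes all optimal policies must cost at least a constant $\sigma_{\min}$. This rules out nearly tied actions that matter for optimality, and it rules out the instances that determine minimax rates. Their proof also needs $K\ge(8/\sigma_{\min})^{100/3}$ and $K$ exponential in $H$. We therefore ask:
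\begin{center}
\bf Can a model-free algorithm with optimal regret identify a policy of limited stochasticity, at the optimal rate, with no separation at all?
\end{center}

There are two obstacles. $(i)$ Without separation, a test cannot tell whether deleting an action is harmless or slightly harmful. Testing $HSA$ actions one at a time splits the budget $HSA$ ways and accumulates as many errors. $(ii)$ Each test must be accurate to order $K^{-1/2}$, so it may last almost $K$ episodes. Its regret can no longer be bounded by its length, and must be controlled even when the tested action space is infeasible.

Our algorithm, Random Pruning and Refinement (RPR), handles $(i)$ by freezing whole blocks of decisions at once, so that polylogarithmically many tests suffice. It handles $(ii)$ with a solver that repays each shortfall as it arises. The contributions are as follows.\footnote{$\tO$ hides powers of $\iota=\log(6(N+2)HSAK/\delta)$, where $\delta$ is the failure probability. The relation $a\lesssim b$ also hides a polynomial in $N$. A hypothesis $a\gtrsim b$ asks that $a/b$ exceed a suitable polynomial in $N$ and $\iota$.}
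\begin{itemize}
\item With no separation assumption, RPR identifies a feasible Markov policy with at most $N$ stochastic decisions. Its gap and regret are minimax optimal for fixed $N$, and its violation is zero. We know of no earlier algorithm, even a model-based one, that returns such a policy at this rate.
\item The bound $N$ improves to the number of nearly active constraints. Without Slater's condition, the pruning phase still returns a nearly feasible, near-optimal policy of this kind.
\item The dimension-free guarantees of \cite{ZWY} hold after polynomially many episodes, with any confidence $1-\delta$, and with $\sigma_{\min}$ of order $K^{-1/2}$. For fixed $N$ and $\kappa$, our separation thresholds are optimal up to logarithms.
\end{itemize}

\section{Related Work}
{\bf Best policy identification in MDPs and CMDPs.}
Unconstrained BPI needs $\Omega(H^3SA/\varepsilon^2)$ episodes \cite{Dom}. For one constraint, Liu, Li and Yang \cite{LLY} attain this rate with approximate feasibility, and $\tO(H^5SA/(\zeta\varepsilon)^2)$ with exact feasibility, extending the generative-model results of \cite{VYS}. Their algorithm is model-based, takes $\zeta$ as input, and returns a mixture of all its iterates. For small $\varepsilon$ we obtain the same rates with a single Markov policy that randomizes in at most one decision. Jiang and Ye \cite{JY} identify an optimal basis of the linear program at an instance-dependent cost. Regularized and last-iterate methods \cite{Mul,Tra} give a single policy but do not aim at limited stochasticity.

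{\bf Model-based and model-free algorithms for online CMDPs.}
Model-based methods achieve $\sqrt K$ regret \cite{EMP}. So do methods for linear CMDPs \cite{GZS,Zho}, whose feature dimension is $SA$ in the tabular case. Triple-Q \cite{WLY} uses only Q-tables and has regret of order $K^{4/5}$. The closest work is \cite{ZWY}; see Table~\ref{tab}. From it we take the plan of pruning and then refining, the constraint tightening, and the use of visit frequencies to form a Markov policy. Our solver combines other known ideas: scalarized calls to an unconstrained learner \cite{Mir}, cutting planes on the multipliers \cite{Gla}, shallow cuts \cite{GLS}, and sampling only until a cut is certified \cite{Aga}.

\begin{table}[ht]
\centering\small
\caption{Identification of an exactly feasible policy, for fixed $N$ and up to logarithms. The PRI row shows only the dependence on $K$.}\label{tab}
\begin{tabular}{lclll}
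\toprule
Algorithm & Model-free & Separation & Gap & Output\\
\midrule
Liu et al.\ \cite{LLY} & no & none & $\kappa\sqrt{H^3SA/K}$ & mixture\\
Triple-Q \cite{WLY} & yes & none & $\kappa H^3\sqrt{SA}\,K^{-1/5}$ & mixture\\
PRI \cite{ZWY} & yes & constant & $1/\sqrt K$ & $\le N$ stochastic decisions\\
\bf RPR & yes & none & $\kappa\sqrt{H^3SA/K}$ & $\le N$ stochastic decisions\\
\bf RPR & yes & $\kappa\sqrt{H^3SA/K}$ & $\kappa H/\sqrt K$ & $\le N$ stochastic decisions\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}
We use the model of \cite{ZWY}. Episodes have $H$ steps and start at $x_{ini}$. The kernels $\mathbb P_h(\cdot|x,a)$ are unknown. After taking action $a\in\mathcal A$ in state $x$ at step $h$, the agent observes the deterministic vector $g_h(x,a)\in[0,1]^{N+1}$, where $N\ge1$. Coordinate $0$ is the reward and the other coordinates are the utilities. The \emph{return} of an episode is the sum of these vectors. The expected return of a Markov policy $\pi$ is
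\[
J(\pi)=(V^\pi,W^\pi)=(V^\pi,W^{\pi}_1,\dots,W^{\pi}_N)\in[0,H]^{N+1}.
\]
Vector inequalities are coordinatewise. Given $\rho\in[0,H]^N$, a policy is feasible if $W^\pi\ge\rho$. Let $V^*(\rho)$ be the largest value of a feasible policy and write $V^*=V^*(\rho)$. The \emph{gap} of $\pi$ is $V^*-V^\pi$. The Slater constant is $\zeta=\max_\pi\min_j(W^\pi_j-\rho_j)$. When $\zeta>0$ we put $\kappa=H/\zeta\ge1$.

If $\pi_k$ is the policy of episode $k$, we define
\[
\mathrm{Regret}(K)=\sum_{k=1}^K(V^*-V^{\pi_k}),\qquad
\mathrm{Violation}_j(K)=\sum_{k=1}^K(\rho_j-W_j^{\pi_k}).
\]
The criteria of \cite{ZWY} are the expectations of these sums.

\section{RPR (Random Pruning and Refinement)}
We begin with three structural lemmas, proved in Appendix~\ref{app:lem}.

A \emph{decision} is a pair $(h,x)$. It is \emph{stochastic} under $\pi$ if $\pi_h(\cdot|x)$ is not a point mass. A policy with no stochastic decision is \emph{greedy}. An \emph{action space} $\cD$ gives each decision a nonempty set $\cD_{h,x}\subseteq\mathcal A$, and $\Pi_\cD$ is the set of Markov policies supported on $\cD$. The set $J(\Pi_\cD)$ is convex and compact, being a linear image of the polytope of occupancy measures \cite{Alt}.

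A decision is \emph{open} if $|\cD_{h,x}|>1$. In that case the triples $(h,x,a)$ with $a\in\cD_{h,x}$ are also called open. Let $u(\cD)$ and $p(\cD)$ count the open decisions and the open triples. The \emph{excess} of $\cD$ is $e(\cD)=p(\cD)-u(\cD)\ge u(\cD)$. The excess of a policy is the excess of its support, and it bounds the number of stochastic decisions.

\begin{lemma}[Limited Stochasticity, after \cite{Koo,Ros}]\label{lem:ls}
Let $c=(c_0,\dots,c_N)$, and suppose some $\pi\in\Pi_\cD$ has $J(\pi)\ge c$. Then some $\pi'\in\Pi_\cD$ has $J(\pi')\ge c$ and excess at most $|\{j\ge1:W_j^{\pi'}=c_j\}|$.
\end{lemma}

This classical fact does not say which actions to keep. The next lemma shows that, for a block of decisions, they can simply be sampled. It is related in spirit to the Shapley--Folkman lemma and to purification in atomless MDPs \cite{FP}, but it needs neither additivity nor small atoms.

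\begin{lemma}[Random Restriction]\label{lem:rr}
Let $\pi\in\Pi_\cD$, let $B_1,\dots,B_L$ be disjoint sets of decisions, and let $K\ge2$ be an integer. Pick $l$ uniformly from $\{1,\dots,L\}$. For each $(h,x)\in B_l$, independently draw an action from $\pi_h(\cdot|x)$ and delete all other actions from $\cD_{h,x}$. Call the result $\cD'$. With probability at least $1-(N+2)^2(\log K)/L$, some $\pi'\in\Pi_{\cD'}$ satisfies
\[
\|J(\pi')-J(\pi)\|_\infty\le 2H/K .
\]
\end{lemma}

The \emph{empirical policy} of a set of episodes played in $\cD$ is $\hat\pi_h(a|x)=N_h(x,a)/\sum_{a'}N_h(x,a')$, where $N_h$ counts visits. At an unvisited decision it takes the first action of $\cD_{h,x}$. The following bound resembles those for behavior cloning \cite{FBM}, but the data may come from any adaptive sequence of policies.

\begin{lemma}[Empirical Policy]\label{lem:emp}
Fix $\cD$, $n\ge1$ and $\delta'\in(0,1)$. Put $\ell=p(\cD)\log(K+1)+\log(2(N+2)/\delta')$ and let $R\ge H\sqrt{n\ell}$. Play adaptively chosen policies $\pi_1,\pi_2,\ldots\in\Pi_\cD$. Let $Y_t$ be the total return and $\hat\pi_t$ the empirical policy of the first $t$ episodes. With probability at least $1-2\delta'$, for all $t\le K$,
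\begin{align}
\Big\|Y_t-\sum_{k\le t}J(\pi_k)\Big\|_\infty&\le R\max\{1,t/n\},\label{G1}\\
tJ(\hat\pi_t)&\ge Y_t-R\max\{1,t/n\}\one.\label{G2}
\end{align}
\end{lemma}

{\bf Parameters.}
RPR takes $K$, a pruning budget $K_0\le K/2$ and $\delta\in(0,1)$. It knows neither $\zeta$ nor the separation. Put $K_1=K-K_0$ and $m=N+2$. For a large absolute constant $C$, set
\begin{gather*}
L=\lceil2m^2\log K\rceil,\qquad M=\lfloor16m^2\log(8mK)\rfloor+1,\\
T_0=\lceil10L\log(HSA)\rceil+2,\qquad T=\lceil4mT_0+16m\log(2/\delta)\rceil,\\
n_0=\Big\lfloor\frac{K_0}{11mM(T+1)}\Big\rfloor,\qquad R_0=(C\iota)^C\big(\sqrt{H^3SAn_0}+H^6SA\big),\\
n_1=\Big\lfloor\frac{K_1}{11mM}\Big\rfloor,\qquad R_1=(C\iota)^CH\big(\sqrt{m^5n_1}+m^8\big),\\
\epsilon=13mR_0/n_0,\qquad \epsilon_1=13mR_1/n_1,\qquad \epsilon_0=\max\{(2T_0+3)\epsilon,\,2\epsilon_1\}.
\end{gather*}
We assume throughout that $K_0\ge 11mM(T+1)$, which is $\tO(N^6)$. Substitution gives
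\begin{equation}\label{eq:eps}
\epsilon_0=\tO\Big(N^6\sqrt{\frac{H^3SA}{K_0}}+\frac{N^{12}H^6SA}{K_0}\Big),\qquad
\epsilon_1=\tO\Big(\frac{N^5H}{\sqrt K}+\frac{N^{12}H}{K}\Big).
\end{equation}

\begin{algorithm}[ht]
\caption{RPR}\label{alg:rpr}
\begin{algorithmic}[1]
\State \emph{Pruning:} $(\cD,\pi)\gets\textsc{Prune}(\rho+2\epsilon_0\one)$.
\State \emph{Refinement:} $(\tilde\pi,v)\gets\textsc{Solve}(\cD,(0,\rho+2\epsilon_1\one),n_1,R_1)$.
\State Play $\tilde\pi$ until episode $K$, and output $\tilde\pi$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Prune}(\rho')$}\label{alg:prune}
\begin{algorithmic}[1]
\State Let $\cD$ be the full action space and $(\pi,v)\gets\textsc{Solve}(\cD,(0,\rho'),n_0,R_0)$. Set $c\gets(v,\rho')-\epsilon\one$.
\For{$T$ trials, stopping early if $u(\cD)=0$,}
\If{$u(\cD)\ge L$}
\State Split the open decisions into $L$ blocks whose sizes differ by at most one.
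\State Draw $\cD'$ from $\pi$ as in Lemma~\ref{lem:rr}.
\Else
\State Split the open triples into $\min\{p(\cD),4L\}$ groups whose sizes differ by at most one.
\State Form $\cD'$ by deleting a uniformly random group.
\EndIf
\If{all sets $\cD'_{h,x}$ are nonempty and $\textsc{Solve}(\cD',c-\epsilon\one,n_0,R_0)$ returns a policy $\pi'$}
\State \emph{Accept} the trial: $\cD\gets\cD'$, $\pi\gets\pi'$, $c\gets c-2\epsilon\one$.
\EndIf
\EndFor
\State Play $\pi$ until episode $K_0$, and return $(\cD,\pi)$.
\end{algorithmic}
\end{algorithm}

If the initial call or the refinement call to \textsc{Solve} fails, or if pruning ends with $e(\cD)>N$, then RPR plays and outputs an arbitrary greedy policy. These cases lie in the failure event of our theorems.

{\bf The solver.}
$\textsc{Solve}(\cD,c,n,R)$ tries to reach a target $c\in[-H,H]^{N+1}$ within $\cD$, with as much reward as possible. It calls an unconstrained Q-learning algorithm, the \emph{base learner} of Appendix~\ref{app:base}. It maintains an optimistic reward target $v$ and a list of records $(\hat\pi^i,Y^i,t^i)$. Each record holds the empirical policy, total return and length of an earlier run. With $c(v)=(v,c_1,\dots,c_N)$, define the vectors
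\[
z(Y,t)=\big(Y-tc(v),\,-Rt/n\big),\qquad s^i=z(Y^i,t^i)-(R\one,0)
\]
in $\mathbb R^m$, always using the current $v$. Here $z$ is the surplus of a run, with a last coordinate that charges for time. The vector $s^i$ is a conservative estimate of the surplus from replaying record $i$. Let
\[
\Sigma=\{\omega\in\mathbb R^m:\omega\ge0,\ \|\omega\|_1\le1\},\qquad
\Omega=\{\omega\in\Sigma:\ip{\omega}{s^i}\le0\text{ for all }i\}.
\]
The \emph{debt} of $z$ is the shortfall left after the best use of the records. By linear programming duality,
\begin{equation}\label{eq:debt}
\debt(z):=\min\Big\{b\ge0:\ z+\sum_i\alpha_is^i\ge-b\one\text{ for some }\alpha\ge0\Big\}=\max_{\omega\in\Omega}\ip{\omega}{-z}.
\end{equation}
A run stops once its debt is large, and a large debt certifies a cut of $\Omega$. For an ellipsoid $E$ with center $\omega$ and $z\neq0$, let $w=\max_{\omega'\in E}\ip{\omega'-\omega}{z}$. Then $\Cut(E,z)$ is the shallow-cut ellipsoid of Appendix~\ref{app:cut}, which satisfies
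\begin{equation}\label{eq:cut}
\Cut(E,z)\supseteq\Big\{\omega'\in E:\ip{\omega'-\omega}{z}\le \frac{w}{2m}\Big\},\qquad
\operatorname{vol}\Cut(E,z)\le e^{-1/(16m)}\operatorname{vol}E .
\end{equation}

\begin{algorithm}[ht]
\caption{$\textsc{Solve}(\cD,c,n,R)$}\label{alg:solve}
\begin{algorithmic}[1]
\State Set $v\gets H$, let $E$ be the unit ball of $\mathbb R^m$, and start with no records.
\For{$M$ iterations}
\State Let $\omega=(\lambda,\mu)\in\mathbb R^{N+1}\times\mathbb R$ be the center of $E$.
\If{$\omega\notin\Sigma$} let $z$ be the outer normal of an inequality of $\Sigma$ that $\omega$ violates.
\Else{} play a \emph{round}:
\State \emph{Exploration.} Start a fresh base learner on $\cD$ with reward $\ip{\lambda}{g}$. Set $Y\gets0$, $t\gets0$.
\Repeat
\State Let it play one episode, add the return to $Y$, and set $t\gets t+1$.
\State $v\gets$ the largest $v'\in[c_0,v]$ with $\ip{\lambda}{Y-tc(v')}\ge-2R$, or $c_0$ if there is none.
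\State $z\gets z(Y,t)$.
\Until{$t=n$ or $\debt(z)>10mR$}
\State \emph{Repayment.} Take a basic optimal $\alpha$ in \eqref{eq:debt}. Play each $\hat\pi^i$ for $\lfloor\alpha_it^i\rfloor$ episodes.
\If{$t=n$} \Return the empirical policy of the whole round, and $v$.
\EndIf
\State Add the record (empirical policy of the exploration episodes, $Y$, $t$).
\EndIf
\State $E\gets\Cut(E,z)$.
\EndFor
\State \Return \emph{fail}.
\end{algorithmic}
\end{algorithm}

RPR never estimates a transition kernel. It stores one base learner, visit counts and $\mathcal O(M)$ policies, which is $\tO(N^2HSA+N^3)$ numbers.

{\bf Main results.}
As in \cite{ZWY}, let
\[
\sigma_\cD=\min_{\pi\in\Pi_\cD}\max\big\{V^*-V^\pi,\ \max_j(\rho_j-W^\pi_j)\big\}\ge0 .
\]
This is zero exactly when $\Pi_\cD$ contains an optimal policy. Let $\sigma_{\min}$ be the smallest nonzero $\sigma_\cD$, or $\infty$ if there is none. The number of \emph{nearly active constraints} is
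\[
N_*=\max\big\{\,|\{j:W_j^\pi\le\rho_j+2\epsilon_0\}|\ :\ \pi\text{ is feasible with gap at most }3\kappa\epsilon_0\big\}\le N .
\]
For a fixed CMDP and small $\epsilon_0$, compactness shows that $N_*$ is the largest number of constraints that are tight at an optimal policy.

\begin{theorem}\label{thm:main}
Consider any CMDP with $\zeta\ge2\epsilon_0$. With probability at least $1-\delta$, RPR has all of the following properties.
\begin{itemize}
\item $\mathrm{Regret}(K)\le4\kappa\epsilon_0K$, and $\mathrm{Violation}_j(K)\le0$ for every $j$.
\item The output $\tilde\pi$ is a feasible Markov policy with gap at most $4\kappa\epsilon_0$ and at most $N_*\le N$ stochastic decisions.
\item If $\sigma_{\min}>3\kappa\epsilon_0$, the gap is at most $7\kappa\epsilon_1$ and $\mathrm{Regret}(K)\le3\kappa\epsilon_0K_0+8\kappa\epsilon_1K$.
\end{itemize}
If $\delta\le1/(K+1)$, the expected violations are also at most zero, and the regret bounds hold in expectation after adding $H$.
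\end{theorem}

Inserting \eqref{eq:eps} gives explicit rates.

\begin{cor}\label{cor}
(a) Let $K_0=\lfloor K/2\rfloor$ and $K\gtrsim H^9SA+H^3SA/\zeta^2$. With no separation assumption, Theorem~\ref{thm:main} gives
\[
\mathrm{Regret}(K)\lesssim\kappa\sqrt{H^3SAK},\qquad V^*-V^{\tilde\pi}\lesssim\kappa\sqrt{H^3SA/K}.
\]
If $\sigma_{\min}\gtrsim\kappa\sqrt{H^3SA/K}$, the gap is $\lesssim\kappa H/\sqrt K$.

(b) Let $K_0=\lfloor K/(2HSA)\rfloor$ and $K\gtrsim H^{10}S^2A^2+H^4S^2A^2/\zeta^2$. With no separation assumption, the regret is $\lesssim\kappa H^2SA\sqrt K$. If $\sigma_{\min}\gtrsim\kappa H^2SA/\sqrt K$, the regret is $\lesssim\kappa H\sqrt K$ and the gap is $\lesssim\kappa H/\sqrt K$.
\end{cor}

Part (b) contains the main theorem of \cite{ZWY}. That theorem treats $N$ and $\zeta$ as constants. Its proof takes $\log K$ at least of order $H$, so that the margin $\log^2K/\sqrt K$ covers an error of order $H\log K/\sqrt K$. Under these conventions $\kappa$ is a logarithmic factor.

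The next theorem applies to all algorithms, including model-based ones with unrestricted output policies. It is proved in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb}
There is an absolute constant $\gamma_0>0$ such that the following holds. Let $S\ge8$, $A\ge2$, $H\ge4\log_2S$, $0<2\Delta\le\zeta\le H/12$ and $\kappa=H/\zeta$. Let $\mathcal F$ be the class of CMDPs with one constraint, Slater constant $\zeta$ and $\sigma_{\min}\ge\Delta/4$. Fix any algorithm that uses $K$ episodes.
\begin{enumerate}
\item[(a)] If $\Delta\le\gamma_0\sqrt{H^3SA/K}$, then on some member of $\mathcal F$, with probability at least $3/4$, the output is infeasible or has gap at least $\gamma_0\kappa\Delta$.
\item[(b)] If the expected violation is at most zero throughout $\mathcal F$, then on some member the expected regret is at least $\gamma_0\kappa\min\{K\Delta,\,H^3SA/\Delta\}$.
\item[(c)] If $\Delta\le\gamma_0H/\sqrt K$, there is a CMDP with one constraint, Slater constant in $[\zeta/2,\zeta]$ and $\sigma_{\min}\ge\zeta$ on which, with probability at least $1/4$, the output is infeasible or has gap at least $\gamma_0\kappa\Delta$.
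\end{enumerate}
\end{theorem}

For fixed $N$, all three rates in Corollary~\ref{cor}(a) are therefore optimal up to logarithms. For fixed $\kappa$, so are both separation thresholds. Part (a) excludes a dimension-free gap at separation of order $\sqrt{H^3SA/K}$. Part (b) excludes regret of order $H\sqrt K$ when the guaranteed separation is much smaller than $H^2SA/\sqrt K$.

\section{Analysis}
Put $\delta'=\delta/(6K)$, and number the episodes of each round from its start. Let $\cG$ be the event that, in every round of every call, \eqref{G1} and \eqref{G2} hold throughout the round and
\begin{equation}\label{G3}
\sum_{k\le t}\ip{\lambda}{J(\pi_k)}\ge t\max_{\pi\in\Pi_\cD}\ip{\lambda}{J(\pi)}-R
\end{equation}
holds throughout the exploration. The first theorem controls every call to the solver, whether or not its target is attainable. It is proved in Appendix~\ref{app:solve}.

\begin{theorem}[Solver]\label{thm:solve}
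Let $c\in[-H,H]^{N+1}$, $1\le n\le K$ and $R\ge2H$. Put
\[
v_\cD=\max\{V^\pi:\pi\in\Pi_\cD,\ W_j^\pi\ge c_j\text{ for all }j\ge1\},\qquad c^+=c(\max\{c_0,v_\cD\}),
\]
with $\max\emptyset=-\infty$. Then $\textsc{Solve}(\cD,c,n,R)$ always uses at most $11mMn$ episodes. On $\cG$:
\begin{enumerate}
\item[(i)] $\sum_k(c^+-J(\pi_k))\le12mMR\,\one$, where the sum is over the episodes of the call;
\item[(ii)] if the call returns $(\pi,v)$, then $\pi\in\Pi_\cD$, $c(v)\ge c^+$ and $J(\pi)\ge c(v)-(13mR/n)\one$;
\item[(iii)] if some policy in $\Pi_\cD$ has $J\ge c$, the call does not fail.
\end{enumerate}
\end{theorem}

The episode bound shows that the two phases fit in their budgets $K_0$ and $K_1$, so there are at most $K$ rounds. We have $p(\cD)\le HSA$ during pruning and $p(\cD)\le2N$ during refinement. Hence $R_0$ and $R_1$ meet the requirement of Lemma~\ref{lem:emp}. By Appendix~\ref{app:base}, \eqref{G3} fails in a given round with conditional probability at most $\delta'$. A union bound gives
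\[
\Pr(\cG)\ge1-3K\delta'=1-\delta/2 .
\]

The pruning guarantee needs neither separation nor Slater's condition. It is proved in Appendix~\ref{app:prune}.

\begin{theorem}[Pruning]\label{thm:prune}
Suppose $\epsilon_0\le H$ and some policy meets the thresholds $\rho'\in[0,H]^N$. Put $c^*=(V^*(\rho'),\rho')$ and
\[
\nu=\max\big\{|\{j:W^\pi_j\le\rho'_j\}|\ :\ J(\pi)\ge c^*-\epsilon_0\one\big\}\le N .
\]
On $\cG$, outside an event of probability at most $\delta/2$, $\textsc{Prune}(\rho')$ returns $\cD$ and $\pi\in\Pi_\cD$ with
\[
e(\cD)\le\nu,\qquad J(\pi)\ge c^*-\epsilon_0\one,\qquad \sum_{k=1}^{K_0}(c^*-J(\pi_k))\le K_0\epsilon_0\one .
\]
\end{theorem}

Taking $\rho'=\rho$ gives a result for every feasible CMDP. For fixed $N$ and small $\varepsilon$, $\tO(H^3SA/\varepsilon^2)$ episodes yield an $\varepsilon$-optimal, $\varepsilon$-feasible policy with at most $N$ stochastic decisions. This matches the unconstrained lower bound \cite{Dom}.

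\begin{theorem}[Refinement]\label{thm:ref}
Suppose $e(\cD)\le N$ and some policy in $\Pi_\cD$ has $J\ge(V^*-\eta,\rho+2\epsilon_1\one)$. On $\cG$, the output satisfies $J(\tilde\pi)\ge(V^*-\eta-\epsilon_1,\rho+\epsilon_1\one)$. Over the last $K_1$ episodes, the regret is at most $K_1(\eta+2\epsilon_1)$ and each violation is at most $-H$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:solve} applies with $c^+\ge(V^*-\eta,\rho+2\epsilon_1\one)$. By (iii) the call succeeds, and by (ii) $J(\tilde\pi)\ge c^+-\epsilon_1\one$. Also $12mMR_1\le\frac{12}{11}K_1R_1/n_1\le K_1\epsilon_1/2$. With (i), this shows that the last $K_1$ episodes fall short of $c^+$ by at most $\frac32K_1\epsilon_1$ in total in each coordinate. The claims follow because $K_1\epsilon_1/2\ge R_1\ge H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho'=\rho+2\epsilon_0\one$. Mix an optimal policy with a policy attaining $\zeta$, giving the latter weight $2\epsilon_0/\zeta$. This shows that $\rho'$ can be met and that $V^*(\rho')\ge V^*-2\kappa\epsilon_0$. Hence
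\[
c^*-\epsilon_0\one\ge(V^*-3\kappa\epsilon_0,\ \rho+\epsilon_0\one),\qquad \nu\le N_* .
\]
With probability at least $1-\delta$, both $\cG$ and the conclusions of Theorem~\ref{thm:prune} hold. On this event pruning has regret at most $3\kappa\epsilon_0K_0$ and negative violations. Every policy in $\Pi_\cD$, including $\tilde\pi$, has at most $N_*$ stochastic decisions. Since $\epsilon_0\ge2\epsilon_1$, the pruned policy $\pi$ satisfies the hypothesis of Theorem~\ref{thm:ref} with $\eta=3\kappa\epsilon_0$. Adding the two phases proves the first two items.

The policy $\pi$ also shows that $\sigma_\cD\le3\kappa\epsilon_0$. If $\sigma_{\min}>3\kappa\epsilon_0$, then $\sigma_\cD=0$, so $\Pi_\cD$ contains an optimal policy. Mix it with $\pi$, giving $\pi$ weight $2\epsilon_1/\epsilon_0$. The result satisfies the hypothesis of Theorem~\ref{thm:ref} with $\eta=6\kappa\epsilon_1$, which proves the third item.

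Finally, each violation is at most $-H$ on this event, while regret and violations never exceed $HK$. This gives the statements in expectation.
\end{proof}

\section{Conclusions}
For a fixed number of constraints and after a polynomial burn-in, asking for a model-free learner and a policy of limited stochasticity costs only logarithmic factors in the minimax rates. Separation is needed only for the dimension-free rates. We have not optimized the powers of $N$ or of the logarithms. We do not claim that the regret in Corollary~\ref{cor}(b) is optimal when $\sigma_{\min}$ is constant. As in the main theorem of \cite{ZWY}, violations may cancel across episodes, and the repayment step relies on this.

\appendix
\section{Review of the Base Learner}\label{app:base}
We use the following result as a black box.

\begin{lemma}[Li, Shi, Chen and Chi \cite{Li}]\label{lem:base}
There is an absolute constant $C_0$ with the following property. On any episodic MDP with deterministic rewards in $[0,1]$, Q-EarlySettled-Advantage plays greedy policies and uses $\mathcal O(HSA)$ memory. For $\delta'\le1/3$, with probability at least $1-\delta'$ its regret over $n$ episodes is at most
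\[
C_0\big(\sqrt{H^3SAn}+H^6SA\big)\log^{C_0}(HSAn/\delta').
\]
\end{lemma}
The regret of each episode is nonnegative, so the bound also holds for every prefix of the run.

{\bf During pruning} we run this algorithm with reward $\ip{\lambda}{g}\in[0,1]$, treating each action outside $\cD_{h,x}$ as a copy of a fixed action in $\cD_{h,x}$. This gives \eqref{G3} with $R=R_0$.

{\bf During refinement} there are $u\le N$ open decisions, each with at most $N+1$ actions. We run the algorithm on a smaller, simulated MDP. List the open decisions as $o_1,\dots,o_u$ in order of step. Let $o_0$ and $o_{u+1}$ stand for the start and the end of an episode. The simulated MDP has states $(i,\xi)\in\{0,\dots,u+1\}\times\{0,1\}$, initial state $(0,0)$ and horizon $2u+2$.
\begin{itemize}
\item At time $2i+1$ in state $(i,0)$, the learner chooses the action at $o_i$ (there is no choice if $i=0$). The real episode then runs until it reaches the next $o_{i'}$, where $i'>i$. If this segment earns scalar reward $y\in[0,H]$, the next state is $(i',\xi)$ with $\xi\sim\mathrm{Bernoulli}(y/H)$. At odd times all other states stay fixed, and no reward is paid.
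\item At even times, state $(i,\xi)$ pays $\xi$ and moves to $(i,0)$.
\end{itemize}
By the Markov property this is an MDP with deterministic rewards. Each of its greedy policies induces a greedy $\pi\in\Pi_\cD$ and has value $\ip{\lambda}{J(\pi)}/H$. Every greedy policy in $\Pi_\cD$ arises in this way. The horizon and the numbers of states and actions are all at most $2m$, so Lemma~\ref{lem:base} gives \eqref{G3} with $R=R_1$.

\section{Proofs of the Technical Lemmas}\label{app:lem}
\subsection{Proof of Lemma~\ref{lem:ls} (Limited Stochasticity)}
Consider the polytope of occupancy measures supported on $\cD$ whose utilities are at least $c_1,\dots,c_N$. Let $q$ be a vertex of maximal reward. Let $P$ be its support, $X$ the set of decisions it visits, and $a_0$ its number of tight utility constraints.

A perturbation supported on $P$ automatically preserves the flow equation at a decision outside $X$, because no triple of $P$ leads there. If $|P|>|X|+a_0$, some nonzero perturbation supported on $P$ also preserves the other $|X|$ flow equations and the $a_0$ tight constraints. Small multiples of either sign then stay in the polytope, which is impossible at a vertex. So $|P|-|X|\le a_0$. Let $\pi'$ be the policy induced by $q$, made greedy outside $X$. \qed

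\subsection{Proof of Lemma~\ref{lem:rr} (Random Restriction)}
Draw a greedy policy $\phi$ by sampling every decision independently from $\pi$. An episode meets each decision at most once, so $\E J(\phi)=J(\pi)$; this is the decomposition lemma of \cite{ZWY}. Write $\phi_l$ for the restriction of $\phi$ to $B_l$. We may assume that $\cD'$ freezes $B_l$ at $\phi_l$, with $l$ independent of $\phi$.

Partition $[0,H]^{N+1}$ into $K^{N+1}$ cubes of side $H/K$. Call a cube \emph{heavy} if it contains $J(\phi)$ with probability at least $K^{-m}$, where $m=N+2$. The other cubes have total probability at most $1/K$. So the mean $\bar y$ of $J(\phi)$, conditioned on $J(\phi)$ lying in a heavy cube, satisfies $\|\bar y-J(\pi)\|_\infty\le H/K$. By Carath\'eodory's theorem, $\bar y$ is a convex combination $\sum_{i=1}^mw_iy_i$ with each $y_i$ in a heavy cube $Q_i$.

Let $Z_{il}$ be the set of restrictions to $B_l$ of the greedy policies $\psi\in\Pi_\cD$ with $J(\psi)\in Q_i$. Since $\phi_1,\dots,\phi_L$ are independent,
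\[
K^{-m}\le\Pr(J(\phi)\in Q_i)\le\prod_{l=1}^L\Pr(\phi_l\in Z_{il})\le\exp\Big(-\sum_{l=1}^L\Pr(\phi_l\notin Z_{il})\Big).
\]
Take logarithms and sum over $i$. For a uniformly random $l$, we find that $\phi_l\in\bigcap_iZ_{il}$ with probability at least $1-m^2(\log K)/L$.

In that case, for each $i$ there is $\psi^i\in\Pi_{\cD'}$ with $J(\psi^i)\in Q_i$. By convexity, $\sum_iw_iJ(\psi^i)=J(\pi')$ for some $\pi'\in\Pi_{\cD'}$. This vector is within $H/K$ of $\bar y$. \qed

\subsection{Proof of Lemma~\ref{lem:emp} (Empirical Policy)}
Put $\theta=4R/(nH^2)$. Since $R^2\ge H^2n\ell$,
\begin{equation}\label{eq:theta}
\frac{t\theta H^2}{8}+\frac\ell\theta\le\frac{Rt}{2n}+\frac R4\le R\max\{1,t/n\}.
\end{equation}
Fix one of the $N+1$ coordinates, and let $g$, $Y_t$ and $J$ refer to it. By Hoeffding's lemma,
\[
\exp\Big(\pm\theta\Big(Y_t-\sum_{k\le t}J(\pi_k)\Big)-t\theta^2H^2/8\Big)
\]
is a supermartingale for either sign. Ville's inequality, \eqref{eq:theta} and a union bound give \eqref{G1} with probability at least $1-\delta'$.

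For \eqref{G2}, fix $\pi\in\Pi_\cD$. Set $U_{H+1}=1$ and
\[
U_h(x,a)=e^{\theta g_h(x,a)}(\mathbb P_hU_{h+1})(x,a),\qquad U_h(x)=\sum_a\pi_h(a|x)U_h(x,a).
\]
Then $U_1(x_{ini})$ is the moment generating function, at $\theta$, of the return of $\pi$. Hence $\log U_1(x_{ini})\le\theta J(\pi)+\theta^2H^2/8$. However the actions are chosen,
\[
\Lambda_t=\prod_{k\le t}\prod_{h=1}^H\frac{U_{h+1}(x_{k,h+1})}{(\mathbb P_hU_{h+1})(x_{k,h},a_{k,h})}
\]
is a positive martingale with mean one. Regrouping its factors gives
\[
\log\Lambda_t=\theta Y_t-t\log U_1(x_{ini})+\sum_{h,x,a}N_h(x,a)\big[\log U_h(x)-\log U_h(x,a)\big],
\]
where $N_h$ counts visits in the first $t$ episodes.

An empirical policy is determined by the counts of the open triples, so it belongs to a fixed set of at most $(K+1)^{p(\cD)}$ policies. By Ville's inequality and a union bound, with probability at least $1-\delta'$ we have $\log\Lambda_t\le\ell$ for all these policies, all coordinates and all $t\le K$. Now take $\pi=\hat\pi_t$. At each $(h,x)$ the counts are proportional to $\pi_h(\cdot|x)$, so the last sum is nonnegative by concavity of the logarithm. Therefore $\theta(Y_t-tJ(\hat\pi_t))\le t\theta^2H^2/8+\ell$, and \eqref{eq:theta} finishes the proof. \qed

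\subsection{The shallow cut \eqref{eq:cut}}\label{app:cut}
This is standard \cite{GLS}, and we include it for the constants. After an affine change of variables, $E$ is the unit ball and the cut is $\xi_1\le\beta$ with $\beta=1/(2m)\le1/4$. Every retained point satisfies $\|\xi\|_2^2+\beta(\xi_1+1)(\xi_1-\beta)\le1$. It therefore lies in the ellipsoid
\[
(1+\beta)\Big(\xi_1+\frac{\beta(1-\beta)}{2(1+\beta)}\Big)^2+\sum_{i\ge2}\xi_i^2\le1+\tfrac54\beta^2,
\]
which we take as $\Cut(E,z)$. Twice the logarithm of the volume ratio is at most $\frac54m\beta^2-\beta+\beta^2/2\le-\beta/4$. \qed

\section{Proof of Theorem~\ref{thm:solve} (Solver)}\label{app:solve}
The value $v$ never increases. Lowering it increases $z$ and all $s^i$ coordinatewise. Thus $\Omega$ only shrinks, and lowering $v$ cannot increase the debt.

\emph{Length.} One more episode lowers each coordinate of $z$ by at most $\max\{H,R/n\}\le R$. By \eqref{eq:debt}, it raises the debt by at most $R$. The debt of a round starts at zero, so at the end of exploration it is some $b\le(10m+1)R$. The last coordinate of the constraint in \eqref{eq:debt} reads $t+\sum_i\alpha_it^i\le bn/R$. Each round therefore has at most $11mn$ episodes.

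From now on assume $\cG$.

\emph{Optimism.} Suppose $v_\cD\ge c_0$. By \eqref{G3} and \eqref{G1}, $\ip{\lambda}{Y-tc(v_\cD)}\ge-2R$ throughout every exploration. By induction, after each update of $v$,
\begin{equation}\label{eq:opt}
v\ge v_\cD\qquad\text{and}\qquad\ip{\lambda}{Y-tc(v)}\ge-2R .
\end{equation}
If instead $v_\cD<c_0$, we still have $v\ge c_0$. In both cases $c(v)\ge c^+$ at all times.

\emph{Proof of (i).} Fix a round and use its final value of $v$. By \eqref{G1}, the exploration episodes satisfy
\[
\sum_k(J(\pi_k)-c(v))\ge Y-tc(v)-R\one .
\]
By \eqref{G2}, each record satisfies $t^i(J(\hat\pi^i)-c(v))\ge Y^i-t^ic(v)-R\one$. The right side consists of the first $N+1$ coordinates of $s^i$. A basic solution has at most $m$ nonzero $\alpha_i$, and rounding down each $\alpha_it^i$ loses at most $2H\le R$ per coordinate. Adding exploration and repayment, and using \eqref{eq:debt}, we get
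\begin{equation}\label{eq:round}
\sum_{k\text{ in the round}}(J(\pi_k)-c(v))\ge-(b+R+mR)\one\ge-12mR\,\one .
\end{equation}
There are at most $M$ rounds, which proves (i).

\emph{Proof of (ii).} All actions played lie in $\cD$, so $\pi\in\Pi_\cD$. The last round has length $t'\ge n$. By \eqref{G2}, \eqref{G1} and \eqref{eq:round},
\[
J(\pi)\ge c(v)-\Big(\frac{12mR}{t'}+\frac{2R}{n}\Big)\one\ge c(v)-\frac{13mR}{n}\one .
\]

\emph{Proof of (iii).} Here $v_\cD\ge c_0$, so \eqref{eq:opt} holds. We claim that $\Omega\subseteq E$ at all times. This is true initially, and a cut by a violated inequality of $\Sigma$ preserves it.

Consider a round that ends with $t<n$. By \eqref{eq:opt}, the center satisfies $\ip{\omega}{z}\ge-3R$. Since the debt exceeds $10mR$, some $\omega'\in\Omega\subseteq E$ has $\ip{\omega'}{z}<-10mR$. As $E$ is symmetric about $\omega$, the width in \eqref{eq:cut} satisfies $w\ge(10m-3)R\ge8mR$. Once the new record is added, every $\omega''\in\Omega$ has $\ip{\omega''}{z}\le R$. Hence $\ip{\omega''-\omega}{z}\le4R\le w/(2m)$, and the claim follows from \eqref{eq:cut}.

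Next, $\Omega$ always contains the box $[0,\frac1{4mn}]^{m-1}\times[\frac14,\frac12]$. Indeed, the box lies in $\Sigma$, and its points satisfy
\[
\ip{\omega}{s^i}\le t^i\Big(\frac{2H}{4n}-\frac{R}{4n}\Big)\le0 .
\]
Thus $\operatorname{vol}E\ge(4mK)^{-m}$. A failing call makes $M$ cuts, after which $\operatorname{vol}E\le2^me^{-M/(16m)}<(4mK)^{-m}$. This is a contradiction. \qed

\section{Proof of Theorem~\ref{thm:prune} (Pruning)}\label{app:prune}
\emph{At most $T_0$ trials are accepted.} An accepted block trial closes at least $\lfloor u/L\rfloor\ge u/(2L)$ decisions. So there are at most $2L\log(HS)+1$ such trials. An accepted group trial removes at least $p/(8L)$ open triples, so there are at most $8L\log(HSA)+1$ of those. The total is at most $T_0$. Since $(2T_0+2)\epsilon\le H$, all targets passed to \textsc{Solve} lie in $[-H,H]^{N+1}$.

\emph{Value and regret.} Assume $\cG$. By Theorem~\ref{thm:solve}, the initial call has $c^+=c^*$ and returns some $v\ge V^*(\rho')$. By part (ii) and induction over the trials,
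\begin{equation}\label{eq:inv}
J(\pi)\ge c\ge c^*-(2T_0+1)\epsilon\one
\end{equation}
holds at all times. So every call has $c^+\ge c^*-(2T_0+2)\epsilon\one$, and the final policy obeys the same bound. Part (i) covers accepted and rejected trials alike. Summing it over the calls bounds each coordinate of $\sum_{k\le K_0}(c^*-J(\pi_k))$ by
\[
K_0(2T_0+2)\epsilon+12mM(T+1)R_0\le K_0(2T_0+3)\epsilon\le K_0\epsilon_0 .
\]

\emph{Excess.} In this step we do not condition on $\cG$. Call a trial \emph{regular} if it is executed and starts with both \eqref{eq:inv} and $e(\cD)>\nu$. Call it \emph{lucky} if it is not regular, or if $\Pi_{\cD'}$ contains a policy with $J\ge c-\epsilon\one$. We show that, given the past, each trial is lucky with probability at least $1/(2m)$. Only regular trials need an argument.

For a block trial, Lemma~\ref{lem:rr} gives probability at least $1/2$, because $L\ge2m^2\log K$ and $2H/K\le\epsilon$.

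For a group trial, apply Lemma~\ref{lem:ls} to $c$. The resulting policy $\pi'$ has $J(\pi')\ge c\ge c^*-\epsilon_0\one$, and its tight constraints satisfy $W_j^{\pi'}=c_j\le\rho'_j$. Its excess is therefore at most $\nu$, and it uses at most $u+\nu$ open triples. The trial is lucky if the deleted group contains none of them. With $4L$ groups this has probability at least $1/2$, since $u+\nu\le2L$. Otherwise the groups are the $p=u+e\le2e$ singletons, and the probability is at least
\[
\frac{e-\nu}{2e}\ge\frac1{2(\nu+1)}\ge\frac1{2m}.
\]

The number of lucky trials thus stochastically dominates a binomial variable with mean $T/(2m)\ge2T_0+8\log(2/\delta)$. By the Chernoff bound, it exceeds $T_0$ with probability at least $1-\delta/2$. Suppose that it does, that $\cG$ holds, and that the final excess is larger than $\nu$. The excess never increases, so all $T$ trials were regular. By Theorem~\ref{thm:solve}(iii), every lucky trial was accepted. This contradicts the bound of $T_0$ accepted trials. \qed

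\section{Proof of Theorem~\ref{thm:lb} (Lower Bounds)}\label{app:lb}
We add an outside option to the tree construction of \cite{Dom}. Using a constraint to amplify an estimation error follows \cite{VYS}, and part (c) is a two-point argument like the one in \cite{ZWY}.

\emph{Construction.} Put $H'=\lfloor H/2\rfloor\ge H/3$, $\gamma=\Delta/H'\le1/8$ and $d=\lfloor\log_2(S/4)\rfloor$. At step $1$ the agent either moves to an absorbing state \emph{out} or stays at $x_{ini}$. If it stays, it chooses one of the steps $2,\dots,\lfloor H/4\rfloor+1$ at which to enter a deterministic binary tree of depth $d$. An action at a leaf leads to one of two absorbing states, \emph{good} or \emph{bad}. This uses at most $S$ states, and the agent is absorbed before the last $H'$ steps.

Call a reachable triple (step, leaf, action) an \emph{arm}. There are $I=\lfloor H/4\rfloor2^dA\ge\max\{12,HSA/64\}$ arms. One \emph{special} arm leads to good with probability $\frac12+\gamma$, and the others do so with probability $\frac12$. In each of the last $H'$ steps, good pays utility $1$, and out pays reward $1$ and utility $\frac12+\gamma-2\zeta/H'$. All other rewards and utilities are zero. The threshold is $\rho=H'/2+\Delta-\zeta$.

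Let $p_o$, $p_s$ and $p_w$ be the probabilities that a policy goes out, pulls the special arm, and pulls a wrong arm. Then
\[
V=H'p_o,\qquad W-\rho=\zeta(1-2p_o)-\Delta p_w .
\]
The Slater constant is $\zeta$, the optimal value is $V^*=H'/2$, and
\begin{equation}\label{eq:id}
\frac{2\zeta}{H'}(V^*-V)+(\rho-W)=\Delta p_w .
\end{equation}
An action space with no optimal policy excludes either out or the special arm. In the first case $\sigma_\cD\ge H'/2$. In the second, $p_w=1-p_o$. If $p_o\le\frac12$, then \eqref{eq:id} forces a gap or a violation of at least $\Delta/4$. If $p_o>\frac12$, then $\rho-W\ge\Delta p_o\ge\Delta/2$. So these $I$ instances belong to $\mathcal F$.

\emph{Guessing the arm.} Consider a procedure that guesses the special arm after at most $t$ pulls. Compare each instance with the one that has no special arm. Since $\mathrm{KL}(\frac12\|\frac12+\gamma)\le4\gamma^2$, the chain rule and the inequalities of Pinsker and Jensen bound the average success probability by $1/I+\gamma\sqrt{2t/I}$. This is at most $1/4$ whenever
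\[
t\le t^*:=\frac{I}{72\gamma^2}.
\]
Note that $t^*\ge10$ and that $t^*$ is at least a constant multiple of $H^3SA/\Delta^2$.

\emph{(a)} A feasible output has $p_o\le\frac12$. If its gap is below $H'\Delta/(8\zeta)$, then \eqref{eq:id} gives $p_w<\frac14<p_s$. The special arm is then the arm that the output pulls most often, and this arm can be computed without knowing the instance. For small $\gamma_0$ we have $K\le t^*$. So on some instance this event has probability at most $1/4$.

\emph{(b)} Since the expected violation is at most zero, the expected number of pulls is at least $K/2$. Hence there are at least $K/4$ pulls with probability at least $1/3$. Let $t=\min\{\lceil K/4\rceil,\lfloor t^*\rfloor\}$, and guess the most frequent arm among the first $t$ pulls. On some instance, with probability at least $\frac13-\frac14$, there are $t$ pulls and the guess is wrong. In that case at least $t/2$ pulls are wrong. Summing \eqref{eq:id} over the episodes shows that the expected regret is at least $\frac{H'\Delta}{2\zeta}\cdot\frac{t}{24}$.

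\emph{(c)} Compare the instance in which all arms are special with the one in which none is. Their Slater constants are $\zeta$ and $\zeta-\Delta$, and their optimal values are at least $H'/3\ge\zeta$. In both, an action space with no optimal policy either forbids out or forces it, so $\sigma_{\min}\ge\zeta$.

Consider the event that the output has $p_o>\frac12-\frac{\Delta}{4\zeta}$. In the second instance, this event makes the output infeasible. In the first, its complement gives a gap of at least $H'\Delta/(4\zeta)$. The two laws of the interaction are at total variation distance at most $\gamma\sqrt{2K}$, which is at most $\frac12$ for small $\gamma_0$. So one of the two failures has probability at least $1/4$. \qed

\end{document}
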